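\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Numerically Safe Structured Pre-processing\\
for Any Polynomial Condition of a Given Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random pre-processing lets an algorithm avoid the zeros of a polynomial, such as a leading minor in {\em Gaussian elimination with no pivoting}.\footnote{We abbreviate it as {\em GENP}. The notation $\tilde O$ hides powers of $\log(2nd/\delta)$.} Numerical computation also needs a margin between the pre-processed input and those zeros. Dense Gaussian matrices provide an inverse polynomial margin, but structured matrices can avoid the zeros with probability 1 and still fail numerically. Given $n$, $d$ and $\delta$, we construct a real random $n\times n$ matrix $X$ of norm at most $1/2$ that can be multiplied by a vector in $\tilde O(n+d)$ operations and has the following property. For {\em each fixed nonzero polynomial} of degree at most $d$ in the $n^2$ entries, whatever its coefficients, $X$ lies at distance at least $\delta/\tilde O((n+d)d^2)$ from its zeros with probability at least $1-\delta$. For $2\le d\le n^2$ the cost is optimal among linear circuits, up to logarithmic factors. Thus the general smoothed analysis of condition numbers, due to Demmel and to B\"urgisser, Cucker and Lotz, holds up to polynomial factors for a structured perturbation. As an application, take $d=2n$ and $F=I+X$. With probability at least $1-\delta$, GENP has growth $\tilde O(n^3/\delta)$ in exact arithmetic on $FA$ and on $FAF^{-1}$ for any fixed real nonsingular $A$, and on $FAF^T$ if $A$ is also symmetric, possibly indefinite. The bound does not depend on the condition number of $A$.
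\end{abstract}

\section{Introduction}\label{sintr}

\subsection{Safe and numerically safe pre-processing}

Many matrix algorithms work for all inputs outside the zero set of a polynomial. GENP, for example, requires nonzero leading minors. Pan and Zhao \cite{PZ} call it {\em safe} when this requirement is met and {\em numerically safe} when the leading blocks are also well-conditioned. A dense Gaussian multiplier is likely to make GENP numerically safe for any well-conditioned input, but it costs more than the elimination itself. Pan and Zhao therefore studied structured multipliers. They proved that a random circulant multiplier is safe for every nonsingular input, and yet numerically unsafe for the Fourier matrix. They left open whether any structured multiplier is numerically safe for all well-conditioned inputs.

For dense random matrices there is no such gap, for a reason unrelated to elimination. A thin neighborhood of {\em any} hypersurface of moderate degree has small volume. Demmel \cite{D88} and B\"urgisser, Cucker and Lotz \cite{BCL08} used this fact to bound many condition numbers at once. A structured random matrix is confined to a set of low dimension, about which volume says nothing. A hypersurface can run exponentially close to that set without containing it.

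This leads to a question broader than the one in \cite{PZ}. {\em Is there a fast random matrix for which safety implies numerical safety, whichever polynomial has to be avoided?} We show that there is one for every bound on the degree, and we determine its cost up to logarithmic factors.

\subsection{Contribution: one structured matrix for all polynomials of a given degree}

Let $D^jp(x)$ denote the tensor of all partial derivatives of order $j$ of a polynomial $p$.

\begin{definition}\label{dsafe}
A point $x$ is {\em $K$-safe} for $p$ if $p(x)\ne0$ and $\|D^jp(x)\|_F\le K^j|p(x)|$ for all $j\ge1$.
\end{definition}

Such a point is farther than $1/(2K)$ from every real or complex zero of $p$ (see Lemma \ref{ltaylor}). A polynomial in the entries of a matrix has {\em rank-one degree} at most $\ell$ if $p(Y+\tau ab^T)$ has degree at most $\ell$ in $\tau$ for all matrices $Y$ and vectors $a,b$. The rank-one degree never exceeds the degree, and it equals 1 for a minor.

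\begin{theorem}\label{tmain}
Let $n\ge2$, $d\ge1$, $0<\delta\le1/2$ and $\lambda=\ln(2nd/\delta)$. The real random $n\times n$ matrix $X=X(n,d,\delta)$ of Section \ref{sgen} has the following properties.

(i) $\|X\|\le1/2$, and so the multiplier $F=I+X$ has condition number at most 3.

(ii) $X$ and $X^T$ can be multiplied by a vector in $O(n\log n+d\lambda^{11})$ arithmetic operations.

(iii) Fix a nonzero real polynomial $p$ in $n^2$ variables, of degree at most $d$ and rank-one degree at most $\ell$, where $1\le\ell\le d$. With probability at least $1-\delta$, the matrix $X$ is $K$-safe for $p$, where
\begin{equation}\label{eK}
K=c\,(n+d)\,d\,\ell\,\lambda^{24}/\delta
\end{equation}
and $c\ge1$ is an absolute constant.
\end{theorem}

The distribution of $X$ depends neither on $p$ nor on $\ell$. Nothing is assumed about the coefficients of $p$, its singularities, or the cost of evaluating it. Multiplication by $X$ consists of four fast Hartley transforms and one sparse product. Conversely, for $2\le d\le n^2$, linear circuits need $\Omega((n+d)/\log n)$ gates merely to ensure $p(X)\neq0$ with probability $1/2$ for each such $p$ (Theorem \ref{tlower}).

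\subsection{Contribution: smoothed analysis with a structured perturbation}

Suppose that the ill-posed inputs of a problem lie on a hypersurface of degree at most $d$. Then $A+\varepsilon X$ is likely to be at an inverse polynomial distance from them, for any fixed $A$ (Corollary \ref{cconic}). More generally, consider an event defined by the signs of polynomially many polynomials of degree at most $d$. Every smoothed bound on its probability under Gaussian noise carries over to the noise $X$, with a polynomial loss in the noise level (Corollary \ref{ctransfer}). For degrees $d=O(n)$, which are typical of determinantal conditions, the perturbation has nearly linear cost.

\subsection{Contribution: symmetric indefinite elimination and the LR algorithm}

Theorem \ref{tgenp} bounds the growth of GENP by $\tilde O(n^3/\delta)$ after each of the maps $A\to FA$, $A\to FAF^T$ (for symmetric $A$) and $A\to FAF^{-1}$. The first case gives a multiplier of the kind sought in \cite{PZ}. In the other two the multiplier occurs twice, so the leading blocks are nonlinear in it. Theorem \ref{tmain} treats all three alike.

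The second case gives an $LDL^T$ factorization with diagonal $D$, no interchanges and polynomial growth for any real nonsingular symmetric matrix, after $\tilde O(n^2)$ operations of pre-processing. Its pivots reveal all singular values up to polynomial factors. The known growth bounds are exponential for Bunch--Kaufman pivoting \cite{BK77} and quasi-polynomial for complete pivoting and its randomized variant \cite{BP71}, \cite{FXG}. The third case shows that polynomially many steps of Rutishauser's LR algorithm \cite{R58} are likely to run with no pivoting and with polynomially conditioned transformations. These results concern exact arithmetic. We treat rounding errors for the symmetric case in Section \ref{sround}.

\subsection{Earlier work and our technique}

For dense randomness, growth bounds for GENP appear in \cite{SST06}, \cite{DGR23} and \cite{U26}. Urschel \cite{U26} obtains the sharp exponent $3/2$ of entry growth for a Haar multiplier. Fast butterfly multipliers were tested in \cite{BDHT13}, used for symmetric systems in \cite{BBD12}, and analyzed for special inputs in \cite{PT23}.

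The closest results on structured perturbations concern one hypersurface, that of singular matrices. Tao and Vu \cite{TV08} keep away from it with $n^{1+\theta}$ random entries. Chenakkod, Derezi\'nski, Dong and Rudelson \cite{CDDR26} use $O(n)$ random numbers and match the Gaussian condition number $O(n)$, at a constant failure probability. Like us, they combine an uncertainty principle with a sparse random matrix. Their analysis is specific to the smallest singular value, and for that quantity their bound is sharper than ours. We know of no earlier structured matrix proved to keep a polynomial distance from all hypersurfaces of a given degree.

Bounds on derivatives as in Definition \ref{dsafe} are known at Gaussian points from work on polynomial threshold functions \cite{K12}, \cite{KM22}. The counting lemmas of Section \ref{scount} are classical \cite{M64}, \cite{W68}. Our lower bound is a dimension count in the manner of \cite{HS80} and \cite{KV21}.

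The new ingredient is the argument of Section \ref{ssum}. We take $X$ to be a sum of $\tilde O(d)$ random rank-one terms. Their random coefficients control the derivatives of $p$ along these terms only, and the gradient of $p$ could be almost orthogonal to all of them. To exclude this, we let the coefficients depend on a point of a cube of dimension about $\log(1/\delta)$. We cut the cube into cells, and make a whole group of coefficients vanish on each wall. On that wall the terms of the group are independent of the gradient, and so one of them detects it. Hence the bad points avoid all walls. By B\'ezout's theorem they then enter only an exponentially small fraction of the cells.

\subsection{Organization of the paper}

Section \ref{sdef} contains definitions and four lemmas. Section \ref{ssum} proves the central estimate in an arbitrary Euclidean space. Section \ref{sgen} defines $X$ and proves Theorem \ref{tmain}, and Section \ref{slower} proves the lower bound. Sections \ref{ssmooth} and \ref{sgenp} give the applications. Section \ref{sconc} states the limitations.

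\section{Basic definitions and preliminary results}\label{sdef}

\subsection{Norms and safe points}

\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. $\|\cdot\|_F$ is the Frobenius norm of a matrix or a tensor. When matrices are arguments of a polynomial, we measure distance in the Frobenius norm.
\item $W_{k,k}$ is the $k\times k$ leading block of $W$, $\sigma_j(W)$ is its $j$th largest singular value, and $\kappa(W)=\|W\|\,\|W^{-1}\|$.
\item $D^jp$ has one entry for each ordered $j$-tuple of variables. Contracting one of its indices with a vector $z$ multiplies its Frobenius norm by at most $\|z\|$.
\end{enumerate}

\begin{lemma}\label{ltaylor}
Let $x$ be $K$-safe for $p$. Then

(i) $|p(x+z)/p(x)-1|\le e^{K\|z\|}-1$ for every complex $z$, and this bound is less than 1 if $\|z\|\le1/(2K)$;

(ii) $x+z$ is $2K$-safe for $p$ if $z$ is real and $\|z\|\le1/(4K)$.
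\end{lemma}

\begin{proof}
Claim (i) follows from Taylor's formula. For claim (ii) the same formula gives $\|D^jp(x+z)\|_F\le K^je^{1/4}|p(x)|$ and $|p(x+z)|\ge(2-e^{1/4})|p(x)|$. Finally $e^{1/4}/(2-e^{1/4})<2$.
\end{proof}

\subsection{Two counting lemmas}\label{scount}

\begin{lemma}\label{lcount}
Let $q$ be a real polynomial of degree at most $D\ge1$ in $h$ variables. Let $O_1,\dots,O_m$ be disjoint bounded open sets. Suppose that $q\le0$ on the boundary of each set and $q>0$ at some point of each set. Then $m\le D^h$.
\end{lemma}

\begin{proof}
For every sufficiently small vector $v$ and every $i$, the function $q(y)-v^Ty$ attains its maximum over the closure of $O_i$ inside $O_i$. Hence each $O_i$ contains a solution of $\nabla q(y)=v$. By Sard's theorem we can take $v$ to be a regular value of $\nabla q$. These solutions then have nonsingular Jacobians, so they are isolated among the complex solutions. B\'ezout's theorem bounds their number by $(D-1)^h$.
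\end{proof}

\begin{lemma}\label{lpattern}
Let $g_1,\dots,g_m$ be real polynomials of degree at most $D$ in $h$ variables. As $y$ ranges over $[0,1]^h$, the set $\{i:g_i(y)\ge0\}$ takes at most $(2Dm+2)^h$ values.
\end{lemma}

\begin{proof}
Select one point for each value. For small $\epsilon>0$, the numbers $g_i+\epsilon$ are nonzero at the selected points and are positive there exactly when $g_i\ge0$. Put $q(y)=(h+1-\|y\|^2)\prod_i(g_i(y)+\epsilon)^2$. The selected points lie in distinct components of the bounded open set $\{q>0\}$. Apply Lemma \ref{lcount} to these components.
\end{proof}

\subsection{A vector polynomial at a random point of a segment}

\begin{lemma}\label{lline}
Let $Q(\tau)$ be a real vector polynomial of degree at most $\ell$ with no real zeros. Let $\tau$ be uniform on $[-\omega,\omega]$, where $0<\omega\le1$, and let $\Lambda\ge1$. Then
$$\E\min\Big\{\Lambda,\frac{\|Q'(\tau)\|}{\|Q(\tau)\|}\Big\}\le2\ell(1+\ln\Lambda)\min\{\Lambda,1/\omega\}.$$
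\end{lemma}

\begin{proof}
For a nonzero scalar polynomial $f$ with roots $z_i$ we have $|f'(\tau)/f(\tau)|\le\sum_i1/|\tau-\Re z_i|$. For real $y$, the expectation of $\min\{\Lambda,1/|\tau-y|\}$ is largest at $y=0$, where it equals
$$\frac1\omega\int_0^\omega\min\{\Lambda,1/\tau\}\,d\tau\le(1+\ln\Lambda)\min\{\Lambda,1/\omega\}.$$
This proves the bound for $|f'/f|$, without the factor 2, when $\deg f\le\ell$.

Now put $f=g^TQ$ for a standard Gaussian vector $g$, and fix $\tau$ with $Q'(\tau)\ne0$. The variables $f'(\tau)/\|Q'(\tau)\|$ and $f(\tau)/\|Q(\tau)\|$ are jointly Gaussian with mean 0 and variance 1, and hence exchangeable. So $|f'/f|\ge\|Q'\|/\|Q\|$ with probability at least $1/2$. Therefore $\min\{\Lambda,\|Q'\|/\|Q\|\}\le2\,\E_g\min\{\Lambda,|f'/f|\}$ for every $\tau$. Average over $\tau$ and apply the scalar bound.
\end{proof}

\section{Sparse random sums keep away from hypersurfaces}\label{ssum}

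\subsection{The random sum}

\begin{definition}\label{dspread}
Let $\alpha,\eta>0$. A list $u_1,\dots,u_m\in\R^N$ is {\em $(\alpha,\eta)$-spread} if, for every real matrix $G$ with $N$ columns, at least $\eta m$ indices $i$ satisfy $\|Gu_i\|\ge\alpha\|G\|_F$.
\end{definition}

Given such a list, $d\ge1$ and $0<\delta\le1/2$, write
\begin{equation}\label{eparam}
\begin{gathered}
h=\lceil\log_2(5/\delta)\rceil,\qquad M=4d,\\
B=\Big\lceil\frac1\eta\Big(h\ln(6dm)+\ln\frac{5h(M+1)}\delta\Big)\Big\rceil,\qquad s=h(M+1)B.
\end{gathered}
\end{equation}
There are $s$ triples $(a,j,b)$ with $1\le a\le h$, $0\le j\le M$ and $1\le b\le B$. For each triple, sample a member $w_{ajb}$ uniformly from the list and a number $\xi_{ajb}$ uniformly from $[-1,1]$. Also sample $t$ uniformly from $[0,1]^h$. All these choices are independent. Define the affine map
\begin{equation}\label{esum}
x(y)=\sum_{a,j,b}\Big(y_a-\frac jM\Big)\,\xi_{ajb}\,w_{ajb},\qquad y\in\R^h.
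\end{equation}
Our random point is $x(t)$.

\subsection{The central estimate}

\begin{theorem}\label{tsum}
Let the list $u_1,\dots,u_m$ be $(\alpha,\eta)$-spread. Let $p$ be a nonzero real polynomial on $\R^N$ of degree at most $d$, and of degree at most $\ell$ on every line parallel to a member of the list. Then for every $\Lambda\ge1$ the point $x(t)$ is $(2\Lambda/\alpha)$-safe for $p$ with probability at least
$$1-\frac{2\delta}5-\frac{4s\ell(1+\ln\Lambda)^2}\Lambda.$$
\end{theorem}

\begin{proof}
Put $K=2\Lambda/\alpha$ and collect all derivatives of $p$ in one vector,
$$Q(x)=\big(K^{-j}D^jp(x)\big)_{j=0}^d.$$
This vector never vanishes, because some derivative of $p$, possibly of order 0, is a nonzero constant. It has degree at most $d$. It has degree at most $\ell$ on the lines in question, because the identity $\partial_{u_i}^{\ell+1}p=0$ passes to the derivatives of $p$. Its Jacobian matrix $J(x)$ satisfies
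\begin{equation}\label{ejac}
\|J(x)\|_F^2=\sum_{j\ge0}K^{-2j}\|D^{j+1}p(x)\|_F^2=K^2\big(\|Q(x)\|^2-p(x)^2\big).
\end{equation}
We compare $J$ with its values on the sampled vectors by means of the polynomial
$$q(y)=\alpha^2\|J(x(y))\|_F^2-\sum_{a,j,b}\|J(x(y))\,w_{ajb}\|^2.$$
It has degree at most $2d$ in $y$ and does not depend on $t$.

\medskip
{\em Step 1: $q$ is likely to be nonpositive on all walls.}
The {\em wall} $(a,j)$ is the set $\{y\in[0,1]^h:y_a=j/M\}$. Fix one wall. Condition on all numbers $\xi$ and on all sampled vectors except $w_{aj1},\dots,w_{ajB}$. The coefficients of these $B$ vectors in (\ref{esum}) vanish on the wall, and so the restriction of $x(y)$ to the wall is now fixed. For $y$ on the wall put
$$\mathcal I(y)=\{i:\ \|J(x(y))u_i\|^2-\alpha^2\|J(x(y))\|_F^2\ge0\}.$$
Each of these sets has at least $\eta m$ elements, by Definition \ref{dspread}. Apply Lemma \ref{lpattern} after substituting $y_a=j/M$. It shows that there are at most $(4dm+2)^h\le(6dm)^h$ distinct sets $\mathcal I(y)$.

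The indices of the $B$ remaining vectors are still independent and uniform. They all miss a given set with probability at most $e^{-\eta B}$. If they meet every set $\mathcal I(y)$, then $q\le0$ on the entire wall. Hence $q\le0$ on all walls, except with probability at most
$$h(M+1)(6dm)^he^{-\eta B}\le\delta/5.$$

{\em Step 2: $q$ is likely to be nonpositive at $t$.}
Fix the vectors $w$ and the numbers $\xi$ so that $q\le0$ on all walls. The walls cut the cube into $M^h$ open cells of equal volume, whose boundaries lie on the walls. By Lemma \ref{lcount}, at most $(2d)^h$ cells contain a point where $q>0$. Since $t$ is independent of $q$, the conditional probability that $q(t)>0$ is at most
$$(2d/M)^h=2^{-h}\le\delta/5.$$

{\em Step 3: the derivatives along the sampled vectors are likely to be small.}
Write $x=x(t)$ and $\rho_{ajb}=\|J(x)w_{ajb}\|/\|Q(x)\|$. Condition on everything except $\xi_{ajb}$. Then $x=z+\tau w_{ajb}$, where $z$ is fixed and $\tau$ is uniform on $[-\omega,\omega]$ for $\omega=|t_a-j/M|$. Apply Lemma \ref{lline} to $Q(z+\tau w_{ajb})$, and then remove the conditioning. The variable $\omega$ has density at most 2 on $[0,1]$, and so
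$$\E\min\{\Lambda,\rho_{ajb}\}\le4\ell(1+\ln\Lambda)\int_0^1\min\{\Lambda,1/\omega\}\,d\omega=4\ell(1+\ln\Lambda)^2.$$
The inequality $\sum\rho_{ajb}\ge\Lambda$ implies $\sum\min\{\Lambda,\rho_{ajb}\}\ge\Lambda$. By Markov's inequality it has probability at most $4s\ell(1+\ln\Lambda)^2/\Lambda$.

\medskip
{\em Step 4: conclusion.}
With the claimed probability we have both $q(t)\le0$ and $\sum\rho_{ajb}<\Lambda$. Then
$$\alpha\|J(x)\|_F\le\Big(\sum\rho_{ajb}^2\Big)^{1/2}\|Q(x)\|<\Lambda\|Q(x)\|,$$
that is, $\|J(x)\|_F<K\|Q(x)\|/2$. Now (\ref{ejac}) gives $p(x)^2>\frac34\|Q(x)\|^2>0$. Therefore
$$\sum_{j\ge1}K^{-2j}\|D^jp(x)\|_F^2=\|Q(x)\|^2-p(x)^2<p(x)^2/3,$$
and $x$ is $K$-safe for $p$.
\end{proof}

\begin{remark}
With a single parameter ($h=1$), Step 2 would need about $d/\delta$ walls. For GENP we must handle $n$ minors of degree up to order $n$ at once, so the sum would have about $n^2$ terms. The cube of dimension $h$ replaces the factor $1/\delta$ in the number of terms by a power of $\log(1/\delta)$.
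\end{remark}

\section{Generation of the structured matrix}\label{sgen}

\subsection{A fast spread list of rank-one matrices}

The Hartley matrix
$$H=\frac1{\sqrt n}\Big(\cos\frac{2\pi ij}n+\sin\frac{2\pi ij}n\Big)_{i,j=0}^{n-1}$$
is symmetric and orthogonal. Its entries are at most $\sqrt{2/n}$ in absolute value, and the FFT multiplies it by a vector in $O(n\log n)$ operations for every $n$. For independent uniform signs $\epsilon_1,\dots,\epsilon_n$ put
$$C=H\diag(\epsilon_i)H,\qquad U=\frac1{\sqrt2}\,(I~|~C)=(v_1~|~\cdots~|~v_{2n}).$$
Then $C$ is symmetric and orthogonal, and $UU^T=I$. We use two published estimates.

\begin{theorem}\label{tcited}
(i) {\rm (\cite[Lemma 3.5]{RV06}.)} Let $x_1,\dots,x_n\in\R^n$ have entries bounded by $\sqrt2$, and let $2\le r\le n$. Write $x_{i,\mathcal I}$ for the restriction of $x_i$ to an index set $\mathcal I$. Then, for an absolute constant $c'$,
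$$\E\max_{|\mathcal I|\le r}\Big\|\sum_i\epsilon_ix_{i,\mathcal I}x_{i,\mathcal I}^T\Big\|\le c'\sqrt r\,\ln r\,\ln n\ \max_{|\mathcal I|\le r}\Big\|\sum_ix_{i,\mathcal I}x_{i,\mathcal I}^T\Big\|^{1/2}.$$

(ii) {\rm (\cite[Theorem 6.6]{T96}.)} If $f$ is convex and $L$-Lipschitz on $\R^n$, then $f(\epsilon_1,\dots,\epsilon_n)$ deviates from its median by $\tau$ or more with probability at most $4\exp(-\tau^2/(16L^2))$.
\end{theorem}

Fix a sufficiently small absolute constant $c_0>0$ and write
\begin{equation}\label{er}
r=\max\{1,\lfloor c_0n/\lambda^4\rfloor\},\qquad\eta=\Big(\frac r{2n}\Big)^2\ge\frac{c_0^2}{16\lambda^8}.
\end{equation}

\begin{lemma}\label{lframe}
With probability at least $1-\delta/5$, the $4n^2$ matrices $v_iv_j^T$ form a $(1/(8n),\eta)$-spread list in $\R^{n\times n}$.
\end{lemma}

\begin{proof}
We first prove that, with this probability,
\begin{equation}\label{erows}
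\begin{gathered}
\text{for every matrix $Y$ with $n$ rows, at least $r$ rows of $U^TY$}\\
\text{have squared norm at least $\|Y\|_F^2/(8n)$.}
\end{gathered}
\end{equation}
Since $\|U^TY\|_F=\|Y\|_F$, this always holds for $r=1$. Let $r\ge2$. The largest norm of a principal submatrix of $C$ of order at most $r$ is
$$f(\epsilon)=\max_z\Big|\sum_i\epsilon_i(Hz)_i^2\Big|,$$
where $z$ ranges over the unit vectors with at most $r$ nonzero entries. Apply claim (i) of Theorem \ref{tcited} to the columns of $\sqrt nH$. It gives $\E f\le c'\sqrt{r/n}\,\ln^2n\le c'\sqrt{c_0}\le1/8$, and so $f$ has a median at most $1/4$. The function $f$ is convex. It is $\sqrt{2r/n}$-Lipschitz because $\sum_i(Hz)_i^4\le\max_i(Hz)_i^2\le2r/n$. Hence claim (ii) gives
$$\Pr\{f>1/2\}\le4\exp(-n/(512r))\le4\exp(-\lambda^4/(512c_0))\le\delta/5.$$

Suppose that $f\le1/2$. Any $r$ columns of $U$ have a Gram matrix $\frac12\big(\begin{smallmatrix}I&C'\\C'^T&I\end{smallmatrix}\big)$, where $C'$ lies inside a principal submatrix of $C$ of order at most $r$. This Gram matrix has norm at most $3/4$. So the $r$ largest rows of $U^TY$ carry at most $3/4$ of $\|Y\|_F^2$. Some other row thus has squared norm at least $\|Y\|_F^2/(8n)$, and then so do the $r$ largest rows. This proves (\ref{erows}).

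Now let $G$ be a linear map from $\R^{n\times n}$ to $\R^\nu$, viewed as an $n\times n\times\nu$ tensor. Apply (\ref{erows}) to its first index. For at least $r$ indices $i$, the map $z\mapsto G(v_iz^T)$ has squared Frobenius norm at least $\|G\|_F^2/(8n)$. Apply (\ref{erows}) again to each of these maps. We obtain at least $r^2=4n^2\eta$ pairs $(i,j)$ with $\|G(v_iv_j^T)\|\ge\|G\|_F/(8n)$.
\end{proof}

\subsection{Definition of $X$ and proof of Theorem \ref{tmain}}

Define $h,M,B,s$ by (\ref{eparam}), with $m=4n^2$ and $\eta$ from (\ref{er}). Put
$$\mu=\lceil es/n+\log_2(20n/\delta)\rceil.$$
Generate $X$ as follows, making all choices independently.
\begin{enumerate}
\item Sample the signs that define $U$, and sample $t$ uniformly from $[0,1]^h$.
\item Start with the $2n\times2n$ matrix $T=0$. For each of the $s$ triples $(a,j,b)$, sample $\xi_{ajb}$ uniformly from $[-1,1]$ and add $(t_a-j/M)\xi_{ajb}$ to a uniformly chosen entry of $T$.
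\item If some row or column was chosen more than $\mu$ times, put $X=0$. Otherwise put $X=UTU^T/(2\mu)$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{tmain}]
(i) Each term added to $T$ has absolute value at most 1. If no row or column was chosen more than $\mu$ times, then $\|T\|\le(\|T\|_1\|T\|_\infty)^{1/2}\le\mu$. Also $\|U\|=1$.

(ii) We have $h=O(\lambda)$, $B=O(\lambda^{10})$ and $s=O(d\lambda^{11})$. Each of $U$ and $U^T$ costs two Hartley transforms and $O(n)$ further operations, and $T$ has at most $s$ nonzero entries.

(iii) A given row or column is chosen at least $\mu$ times with probability at most $\binom s\mu(2n)^{-\mu}\le(es/(2n\mu))^\mu\le2^{-\mu}$. Hence $X=UTU^T/(2\mu)$ except with probability at most $4n2^{-\mu}\le\delta/5$.

Condition on signs for which the conclusion of Lemma \ref{lframe} holds. The matrix $UTU^T/(2\mu)$ is exactly the point $x(t)$ of (\ref{esum}) for the list $v_iv_j^T/(2\mu)$. This list is $(\alpha,\eta)$-spread with $\alpha=1/(16n\mu)$. Take $\Lambda=c_1s\ell\lambda^2/\delta$. Since $\ln\Lambda=\ln c_1+O(\lambda)$, a large absolute constant $c_1$ makes $4s\ell(1+\ln\Lambda)^2/\Lambda\le\delta/5$. Theorem \ref{tsum} then fails with probability at most $3\delta/5$, and the total probability of failure is at most $\delta$. Finally
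$$2\Lambda/\alpha=32n\mu\Lambda=O\big((s+n\lambda)\,s\ell\lambda^2/\delta\big)=O\big((n+d)d\ell\lambda^{24}/\delta\big).\qedhere$$
\end{proof}

\begin{remark}
Truncating $t$ and the numbers $\xi_{ajb}$ to $O(\lambda)$ binary digits moves $X$ by at most $1/(4K)$. By claim (ii) of Lemma \ref{ltaylor} this at most doubles $K$. So an expected number $\tilde O(n+d)$ of random bits suffices.
\end{remark}

\section{The cost is optimal up to logarithmic factors}\label{slower}

A {\em linear circuit} has $n$ inputs and a sequence of gates. Each gate forms a linear combination of two inputs or earlier gates, with arbitrary real constants. Each of the $n$ outputs is an input or a gate. The algorithm in claim (ii) of Theorem \ref{tmain} is such a circuit.

\begin{theorem}\label{tlower}
Let $2\le d\le n^2$. Suppose that every value of a random $n\times n$ matrix $X$ is computed by a linear circuit with at most $g$ gates, and that $\Pr\{p(X)=0\}\le1/2$ for every nonzero real polynomial $p$ of degree at most $d$. Then $g=\Omega((n+d)/\log n)$.
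\end{theorem}

\begin{proof}
Suppose that $g\le n/8$. Then at least $3n/4$ inputs enter no gate, and the corresponding columns of $X$ consist of zeros and ones. So, for some $j$, the polynomial $x_{1j}(x_{1j}-1)$ vanishes with probability at least $3/4$. This contradiction shows that $g>n/8$.

Put $g'=\max\{g,n\}\le8g$ and pad every circuit to $g'$ gates. It remains to prove that $d\le5g'\log_2(2n^2)$. Suppose otherwise, so that $g'\le n^2$. There are at most $(n+g')^{2g'+n}\le(2n^2)^{3g'}$ ways to wire a circuit. For a fixed wiring, each matrix entry is a sum over paths, and so has degree at most 1 in each of the $2g'$ constants.

Fix $d$ entries of the matrix. The multilinear polynomials in these entries form a space of dimension $2^d$. For a fixed wiring, such a polynomial becomes a polynomial in the constants with at most $(d+1)^{2g'}\le(2n^2)^{2g'}$ coefficients. Setting them all to zero for all wirings imposes at most $(2n^2)^{5g'}<2^d$ homogeneous linear conditions. Hence some nonzero polynomial of degree at most $d$ vanishes at every value of $X$, a contradiction.
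\end{proof}

\section{Condition numbers and smoothed analysis}\label{ssmooth}

In this section $X=X(n,d,\delta)$, $F=I+X$, and $K$ is given by (\ref{eK}) with $\ell=d$.

\begin{corollary}\label{cconic}
Let $\Sigma\subset\R^{n\times n}$ lie in the zero set of a nonzero real polynomial $p$ of degree at most $d$. Fix $A\in\R^{n\times n}$ and $\varepsilon>0$. Each of the following bounds holds with probability at least $1-\delta$:

(i) $\dist(A+\varepsilon X,\Sigma)\ge\varepsilon/(2K)$;

(ii) $\dist(FA,\Sigma)\ge\sigma_n(A)/(2K)$.
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{tmain} and Lemma \ref{ltaylor} to the nonzero polynomial $X\mapsto p(A+\varepsilon X)$. For (ii) we may assume that $A$ is nonsingular. Use $X\mapsto p((I+X)A)$ and the identity $FA+E=(F+EA^{-1})A$.
\end{proof}

When $\Sigma$ is the cone of ill-posed inputs of a problem, $\|A\|_F/\dist(A,\Sigma)$ is its {\em conic condition number} \cite{BCL08}. Claim (i) bounds it, after the perturbation, by a polynomial in $n$, $d$, $1/\delta$ and $\|A\|/\varepsilon$. The next result transfers Gaussian bounds that need not concern a distance.

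\begin{corollary}\label{ctransfer}
Suppose that membership in $\mathcal B\subset\R^{n\times n}$ is determined by the signs of $m$ real polynomials of degree at most $d$. Let $G$ be a standard Gaussian matrix, $\varepsilon>0$ and $\sigma=\varepsilon\sqrt\delta/(2nK)$. Then, for every $A$,
$$\Pr\{A+\varepsilon X\in\mathcal B\}\le(m+1)\delta+\sup_{\|A'-A\|\le\varepsilon/2}\Pr\{A'+\sigma G\in\mathcal B\}.$$
\end{corollary}

\begin{proof}
Discard the polynomials that vanish identically, and take $G$ independent of $X$. Except with probability $m\delta$, the matrix $X$ is $K$-safe for all the polynomials $p_i(A+\varepsilon X)$. Except with probability $\delta$, we have $\|G\|_F\le n/\sqrt\delta$, that is, $\|\sigma G/\varepsilon\|_F\le1/(2K)$. When both events occur, Lemma \ref{ltaylor} shows that each $p_i$ has the same sign at $A+\varepsilon X$ and at $A+\varepsilon X+\sigma G$. Bound the probability that the latter matrix lies in $\mathcal B$ by conditioning on $A'=A+\varepsilon X$.
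\end{proof}

For example, $\mathcal B$ can be the set where the Frobenius norm of a rational matrix function exceeds a threshold. Then $m=1$, and the degree does not depend on the threshold.

\section{GENP after multiplication, congruence and similarity}\label{sgenp}

In this section $F=I+X(n,2n,\delta/n)$, and $K$ is the bound (\ref{eK}) for these parameters and $\ell=2$. Write
$$\Gamma=2K=O\big(n^3\log^{24}(n/\delta)/\delta\big).$$
The products $FA$ and $FAF^T$ cost $O(n^2\log^{11}(n/\delta))$ operations. Since $\|X\|\le1/2$, the Neumann series applies $F^{-1}$ to accuracy $2^{-b}$ by means of $O(b)$ multiplications by $X$.

\subsection{Growth and conditioning of the leading blocks}

For a matrix $W$ with nonsingular leading blocks, GENP computes $W=LR$, where $L$ is unit lower triangular and $R$ is upper triangular. After $k$ steps it holds the Schur complement $S_k$ of $W_{k,k}$. We put $S_0=W$.

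\begin{theorem}\label{tgenp}
Fix a real nonsingular $n\times n$ matrix $A$ and one of the following cases:
$$\text{(a) }W=FA;\qquad\text{(b) }W=FAF^T\text{ with }A=A^T;\qquad\text{(c) }W=FAF^{-1}.$$
With probability at least $1-\delta$, all leading blocks of $W$ are nonsingular and, for all $k$,

(i) $\|S_k\|\le\Gamma\|W\|$;

(ii) $\|W_{k,k}^{-1}\|\le\Gamma\|W^{-1}\|$, and so $\kappa(W_{k,k})\le9\Gamma\kappa(A)$;

(iii) every column of $L$ and every row of $L^{-1}$ has norm at most $\Gamma$;

(iv) in case (b), the $k$th pivot $\pi_k$ satisfies $\sigma_k(W)/\Gamma^2\le|\pi_k|\le\Gamma^2\sigma_k(W)$.
\end{theorem}

\begin{proof}
{\em The polynomials.} For the moment regard $F$ as a variable. For $1\le k\le n$, put $p_k(F)=\det W_{k,k}$ in cases (a) and (b), and $p_k(F)=\det W_{k,k}\det F$ in case (c). We check that $p_k$ is a nonzero polynomial of degree at most $2n$ and rank-one degree at most 2.

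In cases (a) and (b), the Cauchy--Binet formula expresses $p_k$ as a combination of minors of $F$ or of products of two minors. It is nonzero at $F=A^{-1}$ in case (a), and at an orthogonal $F$ that diagonalizes $A$ in case (b).

In case (c), $p_k$ is the determinant of the matrix made of the first $k$ rows of $FA=WF$ and the last $n-k$ rows of $F$. This matrix is linear in $F$, and a rank-one change of $F$ changes it by rank at most 2. To see that $p_k\neq0$, let the first $k$ rows of $F$ span any $k$-dimensional space $\mathcal V$, and let the other rows span a common complement of $\mathcal V$ and $\mathcal VA$.

Apply Theorem \ref{tmain} to the $n$ polynomials $p_k(I+X)$. With probability at least $1-\delta$, our multiplier $F$ is $K$-safe for every $p_k$. Assume this from now on. For a matrix $Z$ expand
$$\frac{p_k((I+\tau Z)F)}{p_k(F)}=1+\gamma_1\tau+\gamma_2\tau^2+\cdots.$$
Since $\|ZF\|_F\le\frac32\|Z\|_F$, we have
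\begin{equation}\label{ecoef}
|\gamma_j|\le\big(\tfrac32K\|Z\|_F\big)^j/j!.
\end{equation}

{\em Claims (i)--(iii).} Fix $k<n$ and write
$$W=\begin{pmatrix}W_{k,k}&W'\\W''&W'''\end{pmatrix},\qquad Y_k=W''W_{k,k}^{-1},\qquad Z=\begin{pmatrix}0&Y_k^T\\0&0\end{pmatrix}.$$
Replace $F$ by $(I+\tau Z)F$. This preserves $\det F$. In cases (a) and (c) the leading block becomes $W_{k,k}+\tau Y_k^TW''$; in case (c) the right factor $I-\tau Z$ leaves the first $k$ columns unchanged. In case (b) the transposed term is added as well, together with a term of order $\tau^2$. Hence $\gamma_1$ equals $\tr(Y_k^TY_k)$ or twice this number. Now (\ref{ecoef}) gives $\|Y_k\|_F\le\frac32K$, and so
\begin{equation}\label{eY}
1+\|Y_k\|_F\le\Gamma.
\end{equation}
Claim (i) follows because $S_k=W'''-Y_kW'$. Claim (ii) follows because
$$\begin{pmatrix}W_{k,k}^{-1}\\0\end{pmatrix}=W^{-1}\begin{pmatrix}I\\Y_k\end{pmatrix}$$
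and $\kappa(W)\le9\kappa(A)$. The subdiagonal part of column $k$ of $L$ is the last column of $Y_k$, and the subdiagonal part of row $k+1$ of $L^{-1}$ is the first row of $-Y_k$. This proves claim (iii).

\medskip
{\em Claim (iv).} We have $\pi_k=p_k/p_{k-1}$, where $p_0=1$. Let $e_k$ be the $k$th coordinate vector and let $\bar S=\diag(0,S_{k-1})$ have size $n\times n$.

First take $Z=e_kz^T$, where $z$ is a unit vector supported on the coordinates $k,\dots,n$. Replacing $F$ by $(I+\tau Z)F$ preserves $p_{k-1}$ and turns the $k$th pivot into $(e_k+\tau z)^T\bar S(e_k+\tau z)$. So $\gamma_2=z^T\bar Sz/\pi_k$ for the polynomial $p_k$. As $\bar S$ is symmetric, (\ref{ecoef}) gives $\|\bar S\|\le\Gamma^2|\pi_k|$. The matrix $W-\bar S$ has rank $k-1$, and therefore $\sigma_k(W)\le\Gamma^2|\pi_k|$.

The other inequality is clear for $k=1$. For $k\ge2$ put $V=\diag(W_{k,k}^{-1},0)$, so that $e_k^TVe_k=1/\pi_k$. Take $Z=ze_k^T$, where $z$ is a unit vector supported on the first $k-1$ coordinates. Now $p_k$ is preserved, and $p_{k-1}/p_k$ turns into $(e_k-\tau z)^TV(e_k-\tau z)$. Bound (\ref{ecoef}) for $p_{k-1}$ gives
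$$|z^TVe_k|\le\frac\Gamma{2|\pi_k|},\qquad|z^TVz|\le\frac{\Gamma^2}{2|\pi_k|}.$$
Since $V$ is symmetric and $\Gamma\ge2$, we obtain $\|V\|\le(\Gamma^2+\Gamma)/(2|\pi_k|)\le\Gamma^2/|\pi_k|$. Hence $\sigma_k(W)\ge\sigma_k(W_{k,k})\ge|\pi_k|/\Gamma^2$.
\end{proof}

In case (b), $W=L\diag(\pi_k)L^T$. The signs of the pivots give the inertia of $A$. Their magnitudes estimate the singular values of $A$, because $\sigma_k(A)/4\le\sigma_k(W)\le9\sigma_k(A)/4$.

\subsection{The LR algorithm with no pivoting}

Starting from $W_0=W$, the LR algorithm factors $W_{j-1}=L_jR_j$ by GENP and puts $W_j=R_jL_j$.

\begin{corollary}\label{clr}
Let $A$ be real and nonsingular, let $W=FAF^{-1}$, and fix $m\ge1$. With probability at least $1-m\delta$, the first $m$ steps of the LR algorithm in exact arithmetic meet no zero pivot, and $\kappa(L_1\cdots L_j)\le n\Gamma^2$ for all $j\le m$.
\end{corollary}

\begin{proof}
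Apply case (c) of Theorem \ref{tgenp} to $A,A^2,\dots,A^m$, with the same $F$. We obtain triangular factorizations $W^j=\mathcal L_j\mathcal R_j$, with $\kappa(\mathcal L_j)\le n\Gamma^2$ by claim (iii). Put $\mathcal L_0=\mathcal R_0=I$. Then
$$\mathcal L_{j-1}^{-1}W\mathcal L_{j-1}=(\mathcal L_{j-1}^{-1}\mathcal L_j)(\mathcal R_j\mathcal R_{j-1}^{-1}).$$
By induction the left side is $W_{j-1}$ and the right side is its factorization $L_jR_j$. Hence $L_1\cdots L_j=\mathcal L_j$.
\end{proof}

This argument needs a bound independent of the condition number, since $\kappa(A^j)$ can grow exponentially with $j$.

\subsection{Rounding errors in the symmetric case}\label{sround}

Assume the standard model of floating point arithmetic with unit roundoff $u$ and with no underflow or overflow. One step on a symmetric matrix $\big(\begin{smallmatrix}\pi&b^T\\b&P\end{smallmatrix}\big)$ computes $l=b/\pi$ and the lower triangle of $P-lb^T$.

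\begin{corollary}\label{cround}
In case (b) of Theorem \ref{tgenp}, the following holds with probability at least $1-\delta$, for an absolute constant $c_2$. Suppose that the stored matrix is symmetric and within $\varepsilon_0\|W\|$ of $W$, and that
$$\beta:=\varepsilon_0+c_2n^{3/2}\Gamma u\le\frac1{2\Gamma^3\kappa(W)}.$$
Then the elimination runs to completion, and the computed factors satisfy $\|\hat L\hat D\hat L^T-W\|\le\beta\|W\|$.
\end{corollary}

\begin{proof}
Assume the event used in the proof of Theorem \ref{tgenp}. Let $\|E\|\le\beta\|W\|$, so that $\|E\|\le\sigma_n(W)/(2\Gamma^3)$. Congruence by $\big(\begin{smallmatrix}I&0\\-Y_k&I\end{smallmatrix}\big)$ preserves the leading $k\times k$ block of $W+E$ and its Schur complement. It turns $W+E$ into $\diag(W_{k,k},S_k)+E'$, where $\|E'\|\le\Gamma^2\|E\|\le\sigma_k(W_{k,k})/2$ by (\ref{eY}) and claim (ii). Hence all leading blocks of $W+E$ are nonsingular, and its Schur complements have norm at most $\|S_k\|+2\|E'\|\le2\Gamma\|W\|$.

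Suppose that the computed results of $k-1$ steps are exact for $W+E_{k-1}$, where $\|E_{k-1}\|\le\beta\|W\|$. Let $\hat S=\big(\begin{smallmatrix}\pi&b^T\\b&P\end{smallmatrix}\big)$ be the current matrix. By the previous paragraph, $\pi\ne0$, and both $\hat S$ and $P-bb^T/\pi$ have norm at most $2\Gamma\|W\|$. The computed vector $\hat l$ and the next matrix $\hat S'$ satisfy
$$\begin{pmatrix}\pi&\pi\hat l^T\\\pi\hat l&\hat S'+\pi\hat l\hat l^T\end{pmatrix}=\hat S+\Delta,\qquad\|\Delta\|_F=O(u)\big(\|\hat S\|_F+\|bb^T/\pi\|_F\big),$$
because each entry involves a bounded number of roundings. So $\|\Delta\|\le c_2\sqrt n\,\Gamma u\|W\|$, and the results of $k$ steps are exact for $W+E_k$, where $E_k=E_{k-1}+\diag(0,\Delta)$. Starting from $\|E_0\|\le\varepsilon_0\|W\|$, the bound $\|E_k\|\le\beta\|W\|$ persists through all steps.
\end{proof}

\section{Conclusions}\label{sconc}

One structured random matrix keeps an inverse polynomial distance, with high probability, from any fixed hypersurface of degree at most $d$. Up to logarithmic factors its cost is $n+d$, and linear circuits cannot do better when $2\le d\le n^2$. To obtain this margin for a new algorithm, it is enough to check that the relevant polynomial is not identically zero and to bound its degree. These are the same checks that justify random pre-processing in symbolic computation.

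Our results are asymptotic, and we report no numerical tests. The constants and the powers of the logarithm are far too large for present matrix sizes. The bound on growth is weaker than the known bounds for dense multipliers. The multiplier $F$ is not orthogonal, and it preserves neither sparsity nor displacement structure of the input. We leave open whether a matrix of cost $\tilde O(n+d)$ can match the Gaussian margin for all hypersurfaces of degree $d$, up to logarithmic factors.

\end{document}
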